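# A Short Proof of Consistency and Asymptotic Normality for Randomized Histogram Kernels under Local Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruhi (2018) studied the Kernel based Random Forest (KeRF) estimates obtained by cutting the line at $m$ independent points with density $g$, and stated that they are consistent and asymptotically normal when $m\to\infty$ and $m/n\to0$. We give a short proof which never integrates the kernel. Each moment is read off the random cell containing the point $x$, and the mean size of that cell is found by symmetry.

We assume that $X$ has a density $f$ and that $\mathbb E[Y^2]<\infty$. Consistency, and joint normality of the numerator and denominator about their means, are proved under local conditions which hold at almost every $x$ with $f(x)g(x)>0$. Examples show that the original statements can fail at a given point without such conditions. Centring the regression estimate at the true regression function requires, in addition, a negligible bias.

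*Keywords:* Random Forest, Kernel Methods, Exchangeability, Asymptotic Normality.

# 1 Introduction

A Random Forest averages histograms built on random partitions. Breiman (2000) observed that the probability of two points sharing a cell acts as a kernel, and Scornet (2016) used this probability, the connection function, to define KeRF estimates. The thesis of Ruhi (2018) treats partitions of the line by independent split points. Its main result is the consistency and asymptotic normality of the resulting estimates.

The thesis first computes the connection function and then works with the formula. We keep the partition instead, and the moment calculations reduce to one short lemma.

## 1.1 Framework

### 1.1.1 Notations and definitions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a real pair $(X,Y)$, where $X$ has density $f$ and $\mathbb E[Y^2]<\infty$. Put
$$r(u)=\mathbb E[Y\mid X=u],\qquad \zeta(u)=\mathbb E[Y^2\mid X=u].$$

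Independently of the data, draw $m$ independent split points from a distribution function $G$ with density $g$. Let $K_m(x,z)$ be the probability that $x$ and $z$ lie in the same cell. With $m=m_n$, the estimates are
$$N_n(x)=\frac mn\sum_{i=1}^nY_iK_m(x,X_i),\qquad D_n(x)=\frac mn\sum_{i=1}^nK_m(x,X_i),\qquad r_n(x)=\frac{N_n(x)}{D_n(x)}.$$

The point $x$ is fixed throughout, and we write $W_m=K_m(x,X)$. For an integrable function $Z$ of $(X,Y)$, define
$$H_Z(u)=\mathbb E[Z\,\mathbb 1_{X\le u}],\qquad \Delta(Z)=\limsup_{u\to x}\frac{H_Z(u)-H_Z(x)}{u-x}.$$
Thus $H_1$, $H_Y$ and $H_{Y^2}$ are the indefinite integrals of $f$, $fr$ and $f\zeta$.

## 1.2 Earlier work on kernels and forests

### 1.2.1 Kernel estimates

The standard proof of asymptotic normality goes back to Parzen (1962) and Schuster (1972). One changes variables in each moment, passes to the limit in the integral, and controls a moment of order greater than two. This argument is written for kernels of the form $K((x-z)/h)$. To adapt it to $K_m$, one inverts $G$, replaces $(1-|t|/m)^m$ by $e^{-|t|}$, and justifies the limit for an integrand containing the possibly unbounded ratio $f/g$. Our proof of consistency and normality needs none of these steps.

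Almost-everywhere results also have precedents. Greblicki, Krzyżak and Pawlak (1984) derive consistency of kernel estimates from the differentiation of measures, and our Lemma 2.2 is in the same spirit. Stute (1984) proves normality at almost every point, under a second moment, for a nearest neighbour estimate. More recently, Schafgans and Zinde-Walsh (2026) express kernel moments through probabilities of small neighbourhoods, for compactly supported kernels and more than two moments.

### 1.2.2 Purely random forests

The partition by uniform split points was studied by Genuer (2010), who superposes two independent partitions to bound the variance of a forest. The identity $K_m^2=K_{2m}$ used below expresses the same idea. Arlot and Genuer (2014) expand the bias of a forest in moments of the distances from $x$ to the ends of its cell, and we borrow this point of view. Cattaneo, Klusowski and Underwood (2025) prove a central limit theorem for Mondrian forests. These three papers normalize each tree separately, so their estimates differ from $r_n$.

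### 1.2.3 The hypotheses of the thesis

Theorems 2.2 and 3.2 of the thesis state consistency, and Theorems 2.3 and 3.3 state joint normality. Their assumption (A1) is that $f$ and $r$ are twice differentiable, $m\to\infty$ and $m/n\to0$. Read literally, (A1) is not sufficient at every point, and three corrections are needed.

1. The calculations of the thesis also use continuity of $g$ and $\zeta$ at $x$, and divide by $g(x)$ and, for the ratio, by $f(x)$. We keep the positivity and replace the smoothness by the weaker condition (B2) below.
2. The central limit theorem is applied without a Lindeberg condition. We supply a condition (B3) which, given (B2), is necessary and sufficient for joint normality along all admissible sequences $m_n$.
3. The limit law of $r_n(x)$ is centred at $r(x)$. This is correct exactly when the bias is $o(\sqrt{m/n})$.

Section 4 gives a counterexample for each omission. Conditions (B2) and (B3) hold automatically at almost every $x$ with $g(x)>0$.

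## 1.3 Outline of the paper

Section 2 describes the cell containing $x$ and proves the lemma. Section 3.1 deduces consistency and asymptotic normality, for uniform and general $G$ at once, and completes the main proof. Section 3.2 finds the bias by the same method. Section 4 examines the assumptions.

# 2 The cell containing $x$

## 2.1 Expression for the connection function

Let $L$ be the largest split point below $x$ and $R$ the smallest split point at or above $x$. Put $L=-\infty$ or $R=+\infty$ if there is no such point. The cell containing $x$ is $(L,R]$.

**Proposition 2.1.** *For all $x,z$ and every integrable $Z$,*
$$K_m(x,z)=(1-|G(z)-G(x)|)^m,\quad\text{so that}\quad W_m^2=W_{2m},\tag{2.1}$$
$$\mathbb E[ZW_m]=\mathbb E[H_Z(R)-H_Z(L)],\tag{2.2}$$
$$\mathbb E[G(R)-G(L)]=\frac{2-G(x)^{m+1}-(1-G(x))^{m+1}}{m+1}.\tag{2.3}$$

*Proof.* Two points share a cell when all $m$ splits miss the interval between them. This gives (2.1), as in the thesis.

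Both sides of (2.2) equal $\mathbb E[Z\,\mathbb 1_{L<X\le R}]$. Condition on $(X,Y)$ for the left side and on the splits for the right side.

The left side of (2.3) is the probability that one extra point drawn from $G$ falls in the cell. This happens when, among all $m+1$ points, the extra one is the nearest to $x$ on the left or the nearest on the right. By symmetry, the probability is the expected number of such neighbours divided by $m+1$. The right neighbour is missing with probability $G(x)^{m+1}$, and the left one with probability $(1-G(x))^{m+1}$. $\square$

## 2.2 Moments of the kernel

**Lemma 2.2.** *Suppose $G'(x)=g(x)>0$. For every integrable $Z$,*
$$\limsup_{m\to\infty}\,m\,\mathbb E[ZW_m]\le\frac{2\Delta(Z)}{g(x)}.$$
*If $H_Z$ is differentiable at $x$, then $m\,\mathbb E[ZW_m]\to2H_Z'(x)/g(x)$.*

*Proof.* We may assume $\Delta(Z)<\infty$. Take a real $a>\Delta(Z)/g(x)$, and choose $\delta>0$ such that
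$$\frac{H_Z(u)-H_Z(x)}{G(u)-G(x)}\le a\qquad\text{for }0<|u-x|\le\delta.$$
If each of $(x-\delta,x)$ and $(x,x+\delta)$ contains a split, then adding the increments on the two sides of $x$ gives
$$H_Z(R)-H_Z(L)\le a\,(G(R)-G(L)).$$

Since $G'(x)>0$, both intervals have positive $G$-measure. So $0<G(x)<1$, and the inequality fails with probability at most $2\rho^m$ for some $\rho<1$. Its two sides are bounded uniformly in $m$. Taking expectations and using (2.2) and (2.3), we get
$$m\,\mathbb E[ZW_m]\le 2a+o(1).$$
This proves the first claim. For the second, apply the first to $Z$ and to $-Z$. $\square$

# 3 Asymptotic behavior of $r_n(x)$

## 3.1 Consistency and Asymptotic Normality

**Assumptions:**

- **(B1)** $m\to\infty$ and $m/n\to0$.
- **(B2)** $g(x)>0$, and $G,H_1,H_Y,H_{Y^2}$ have derivatives $g(x)$, $f(x)$, $f(x)r(x)$, $f(x)\zeta(x)$ at $x$.
- **(B3)** $\Delta(Y^2\mathbb 1_{|Y|>c})\to0$ as $c\to\infty$.

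Write
$$\lambda=\frac{f(x)}{g(x)},\qquad \Sigma=\lambda\begin{pmatrix}\zeta(x)&r(x)\\ r(x)&1\end{pmatrix},\qquad \bar r_m(x)=\frac{\mathbb E[N_n(x)]}{\mathbb E[D_n(x)]}.$$

**Theorem 3.1.** *Assume (B1) and (B2). Then $N_n(x)\to2\lambda r(x)$ and $D_n(x)\to2\lambda$ in mean square. In particular, $\frac12g(x)D_n(x)$ is consistent for $f(x)$. If $f(x)>0$, then $r_n(x)\to r(x)$ in probability.*

*Proof.* Put $V=(Y,1)^\top$, so that $(N_n(x),D_n(x))^\top$ is the average of $n$ independent copies of $mVW_m$. Apply Lemma 2.2 to $Z=1,Y,Y^2$. Since $W_m^2=W_{2m}$,
$$m\,\mathbb E[VW_m]\to2\lambda\begin{pmatrix}r(x)\\1\end{pmatrix},\qquad m\operatorname{Cov}(VW_m)=m\,\mathbb E[VV^\top W_{2m}]+O(1/m)\to\Sigma.\tag{3.1}$$
So the mean of the average has the stated limit, and its covariance is $O(m/n)$. $\square$

Next we use the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). Let $\xi_n$ be square integrable random vectors such that $n\operatorname{Cov}(\xi_n)\to\Sigma$ and $n\,\mathbb E[\|\xi_n\|^2\mathbb 1_{\|\xi_n\|>\varepsilon}]\to0$ for every $\varepsilon>0$. Then the sum of $n$ independent copies of $\xi_n-\mathbb E\xi_n$ converges in law to $\mathcal N(0,\Sigma)$.

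**Theorem 3.2.** *Assume (B1), (B2) and (B3). Then*
$$\sqrt{\frac nm}\begin{pmatrix}N_n(x)-\mathbb E[N_n(x)]\\ D_n(x)-\mathbb E[D_n(x)]\end{pmatrix}\xrightarrow{d}\mathcal N_2(0,\Sigma).\tag{3.2}$$
*If $f(x)>0$, then also*
$$\sqrt{\frac nm}\,\big(r_n(x)-\bar r_m(x)\big)\xrightarrow{d}\mathcal N\Big(0,\frac{g(x)\operatorname{Var}[Y\mid X=x]}{4f(x)}\Big),\tag{3.3}$$
*and $\bar r_m(x)$ can be replaced by $r(x)$ if and only if $\sqrt{n/m}\,(\bar r_m(x)-r(x))\to0$.*

*Proof.* Take $\xi_n=\sqrt{m/n}\,VW_m$. The covariance condition is (3.1).

Fix $\varepsilon>0$ and $c\ge1$. Since $W_m\le1$ and $m/n\to0$, for large $n$ the event $\|\xi_n\|>\varepsilon$ forces $|Y|>c$, and hence $\|V\|^2\le2Y^2$. By Lemma 2.2,
$$\limsup_n\, n\,\mathbb E\big[\|\xi_n\|^2\mathbb 1_{\|\xi_n\|>\varepsilon}\big]\le\limsup_m\,2m\,\mathbb E\big[Y^2\mathbb 1_{|Y|>c}W_{2m}\big]\le\frac{2\Delta(Y^2\mathbb 1_{|Y|>c})}{g(x)}.$$
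Letting $c\to\infty$ proves (3.2).

Omitting the argument $x$, we have
$$r_n-\bar r_m=\frac{(N_n-\mathbb EN_n)-\bar r_m(D_n-\mathbb ED_n)}{D_n}.$$
By Theorem 3.1, $\bar r_m\to r$ and $D_n\to2\lambda$ in probability. Slutsky's theorem gives a normal limit with variance $\lambda(\zeta-r^2)/(2\lambda)^2$, which is (3.3). Finally, adding a deterministic sequence preserves a limit law if and only if that sequence tends to zero. $\square$

**End points.** Suppose $G$ is uniform, $X\in[0,1]$ and $x\in\{0,1\}$, and read derivatives and $\Delta$ as one-sided. The cell then extends to one side only. The numerator of (2.3) equals 1, and the proof of Lemma 2.2 gives the factor 1 in place of 2. Both limits in (3.1) are therefore halved. The proofs above show that $r_n(x)$ is still consistent, that (3.2) holds with $\Sigma/2$, and that the variance in (3.3) is doubled.

## 3.2 The order of the bias

**Theorem 3.3.** *Suppose $f(x)>0$ and $g(x)>0$, and let $m\to\infty$.*

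*(i) If $f,g$ are continuous at $x$ and $r$ is differentiable at $x$, then $\bar r_m(x)-r(x)=o(1/m)$.*

*(ii) If $f,g$ are differentiable at $x$ and $r$ is twice differentiable at $x$, then*
$$m^2\big(\bar r_m(x)-r(x)\big)\to b:=\frac1{g^2}\Big(r''+2r'\frac{f'}f-3r'\frac{g'}g\Big),$$
*where all functions are evaluated at $x$.*

*Proof.* Let $U=G(R)-G(x)$ and $T=G(x)-G(L)$, and draw $k$ extra points from $G$. Then $\mathbb E[U^k]$ is the probability that they are the $k$ nearest points to the right of $x$ among all $m+k$. By symmetry, this is $\binom{m+k}{k}^{-1}$ times the probability that at least $k$ points lie to the right of $x$. The same holds on the left. So, for fixed $k$,
$$\mathbb E[U^k]\ \text{ and }\ \mathbb E[T^k]\ \text{ equal }\ \binom{m+k}{k}^{-1}\ \text{ up to exponentially small errors.}\tag{3.4}$$

Take $Z=Y-r(x)$, so that $\bar r_m(x)-r(x)=\mathbb E[ZW_m]/\mathbb E[W_m]$. By Lemma 2.2, $m\,\mathbb E[W_m]\to2\lambda$. Put $t=u-x$ and $s=G(u)-G(x)$.

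In case (ii), integrating the expansions of $(r-r(x))f$ and of $g$ gives
$$H_Z(u)-H_Z(x)=\tfrac12r'f\,t^2+\tfrac16(r''f+2r'f')\,t^3+o(|t|^3),\qquad s=gt+\tfrac12g't^2+o(t^2).$$
Since $s^2=g^2t^2+gg't^3+o(|t|^3)$, it follows that
$$H_Z(u)-H_Z(x)=\alpha s^2+\tfrac16\lambda b\,s^3+o(|s|^3),\qquad \alpha=\frac{r'f}{2g^2}.$$

Fix $\varepsilon>0$. As in Lemma 2.2, outside an event of exponentially small probability,
$$\Big|H_Z(R)-H_Z(L)-\alpha(U^2-T^2)-\tfrac16\lambda b\,(U^3+T^3)\Big|\le\varepsilon(U^3+T^3),$$
and the left side is always bounded. Take expectations. By (3.4) the quadratic terms cancel up to an exponentially small error, and $m^3\,\mathbb E[U^3+T^3]\to12$. Hence (2.2) gives $m^3\,\mathbb E[ZW_m]\to2\lambda b$, which proves (ii).

In case (i), the expansion is $H_Z(u)-H_Z(x)=\alpha s^2+o(s^2)$. The same argument, with error bound $\varepsilon(U^2+T^2)$, gives $m^2\,\mathbb E[ZW_m]\to0$. $\square$

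Thus, under (B1)–(B3), the limit (3.3) may be centred at $r(x)$ when $n=O(m^3)$ in case (i), and when $n/m^5\to0$ in case (ii). If $b\ne0$, the latter condition is also necessary. The term of order $1/m$ vanishes without the condition $G(x)=1/2$ considered in Section 3.3 of the thesis.

# 4 Scope of the assumptions

## 4.1 When the assumptions hold

**Proposition 4.1.**

*(a) If $g(x)>0$ and $f,g,r,\zeta$ are continuous at $x$, then (B2) holds.*

*(b) Without any smoothness, (B2) and (B3) hold at Lebesgue-almost every $x$ with $g(x)>0$.*

*(c) Given (B2), condition (B3) holds if $\zeta_c(u):=\mathbb E[Y^2\mathbb 1_{|Y|>c}\mid X=u]\to0$ as $c\to\infty$, uniformly for $u$ near $x$.*

*Proof.* Part (a) is the fundamental theorem of calculus.

For (b), Lebesgue's differentiation theorem says that an integrable function is almost everywhere the derivative of its indefinite integral. Apply it to $g$, $f$, $fr$, $f\zeta$ and $f\zeta_c$, $c\in\mathbb N$. At almost every $x$ with $g(x)>0$ we obtain (B2), together with $\Delta(Y^2\mathbb 1_{|Y|>c})=f(x)\zeta_c(x)$ for all $c\in\mathbb N$. The functions $f\zeta_c$ decrease in $c$ and their integrals tend to zero, so they tend to zero almost everywhere.

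For (c), note that $\Delta(Y^2\mathbb 1_{|Y|>c})\le f(x)\sup_u\zeta_c(u)$, where the supremum is over a neighbourhood of $x$. $\square$

Part (c) applies when a conditional moment of order greater than two is bounded near $x$. It also applies to the model $Y=r(X)+\epsilon$, with $\epsilon$ square integrable and independent of $X$, and $r$ bounded near $x$.

**Proposition 4.2.** *Assume (B2). If (3.2) holds for every sequence $m_n$ satisfying (B1), then (B3) holds.*

*Proof.* We use Feller's converse (Kallenberg, 2002, Theorem 5.12). If $\eta_n$ is centred, $n\operatorname{Var}(\eta_n)\to v>0$, and the sum of $n$ independent copies of $\eta_n$ tends in law to $\mathcal N(0,v)$, then $n\,\mathbb E[\eta_n^2\mathbb 1_{|\eta_n|>\varepsilon}]\to0$ for all $\varepsilon>0$.

Suppose (B3) fails. Since $\Delta(Y^2\mathbb 1_{|Y|>c})$ decreases in $c$, there exist $\gamma>0$ and intervals $I_k$ with end point $x$, whose $G$-measures $s_k\in(0,1/4]$ decrease to zero, such that
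$$\mathbb E[Y^2\mathbb 1_{|Y|>k}\mathbb 1_{X\in I_k}]\ge\gamma s_k.$$
Take $m=\lfloor1/(2s_k)\rfloor$ at the sample sizes $n_k=k^2\lfloor1/(2s_k)\rfloor$, and $m=\lfloor\sqrt n\rfloor$ at all others. Then (B1) holds.

At $n=n_k$ we have $1/4\le ms_k\le1/2$, so $W_m\ge1-ms_k\ge1/2$ when $X\in I_k$. The variable $\xi_n=\sqrt{m/n}\,YW_m$ then equals $YW_m/k$, and
$$n\,\mathbb E[\xi_n^2\mathbb 1_{|\xi_n|>1/2}]\ge\frac m4\gamma s_k\ge\frac\gamma{16}.$$

By (3.1), $n(\mathbb E\xi_n)^2\to0$ and $n\operatorname{Var}(\xi_n)\to\Sigma_{11}$, so $\Sigma_{11}>0$. For large $n$, the variable $\eta_n=\xi_n-\mathbb E\xi_n$ satisfies $|\eta_n|\ge|\xi_n|/2>1/4$ whenever $|\xi_n|>1/2$. This contradicts Feller's converse. $\square$

## 4.2 Counterexamples under (A1) alone

In each example, $X$ and the splits are uniform on $[0,1]$, $x=1/2$, and $\epsilon$ is standard normal and independent of $X$. Assumption (A1) of the thesis holds, and $\mathbb E[Y^2]<\infty$.

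- **Consistency needs a condition on $\zeta$.** Let $Y=|X-x|^{-1/4}\epsilon$, so that $r=0$, and let $m=\lfloor n^{3/4}\rfloor$. The number $J$ of observations within $1/(2m)$ of $x$ is binomial with parameters $n$ and $1/m$. Each of them has weight $K_m(x,X_i)\ge1/2$. Given the $X_i$, the variable $N_n(x)$ is therefore centred normal with variance at least $(m/n)^2J\sqrt{2m}/4$. In probability, this bound is of order $m^{3/2}/n\to\infty$. Since $D_n(x)\to2$, we get $|r_n(x)|\to\infty$ in probability.

- **Normality needs more than a smooth $\zeta$.** Given $X=u\ne x$, let $Y$ take each of the values $\pm1/|u-x|$ with probability $(u-x)^2/2$, and the value $0$ otherwise. Then $r=0$ and $\zeta=1$. However,
$$\mathbb E|N_n(x)|\le m\,\mathbb E[|X-x|W_m]\le2m\int_0^\infty te^{-mt}\,dt=\frac2m.$$
For $m=\lfloor\sqrt n\rfloor$, the first coordinate in (3.2) tends to zero, although $\Sigma_{11}=1$.

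- **Centring at $r(x)$ needs enough splits.** Let $Y=(X-x)^2+\epsilon$ and $m=\lfloor n^{1/6}\rfloor$. Conditions (B1)–(B3) hold and $b=2$. By Theorems 3.2 and 3.3, $\sqrt{n/m}\,(r_n(x)-r(x))\to\infty$ in probability.

# 5 Conclusion and Future work

The proof rests on two properties of the partition: the cell of an interior point has mean $G$-measure asymptotic to $2/m$, and squaring the kernel doubles the number of splits. Under (B1)–(B3), these give the means, the covariance matrix and the Lindeberg condition through a single lemma.

Identity (2.2) has an analogue for every partition drawn independently of the data. It would be natural to try the same argument on:

- partitions in several dimensions, where cells can be very elongated;
- forests with finitely many trees, where the kernel itself is random.
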